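# Coordinated Sampling with Short Tags: Tight Bounds between cSamp-T and cSamp

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated Sampling (cSamp) labels each packet with its origin-destination (OD) pair, while its variant cSamp-T uses no label. We determine the worst-case flow coverage in between, where the ingress writes one of $K$ read-only tags and each router otherwise knows only its previous and next hop. We assume one path of at most $\ell$ routers per OD-pair and budgets on expected load.

Without tags, total coverage falls short of cSamp's by a factor $\Theta(\sqrt\ell)$. One bit reduces this to $\Theta(\log\ell/\log\log\ell)$. If the tag may depend on the flow's hash, the factor is $1+\Theta(x/\log(2+x))$ for $2\le K\le\sqrt\ell$, where $x=(\log\ell)/K$. Thus $\log\log\ell\pm O(1)$ bits are necessary and sufficient for 99% of cSamp's coverage, whatever the size of the network. If the tag depends only on the OD-pair, the factor stalls at $e/(e-1)$ for all $K$ between $\omega(\log\ell)$ and $o(\ell/\log\ell)$, and 99% takes $\Theta(\log\ell)$ bits. For hash-dependent tags we also give a tight tradeoff for minimum fractional coverage, over a wide range of traffic skew.

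## 1. INTRODUCTION

Routers have little memory for flow records, so a network logs more flows when its routers divide the work. cSamp [1] does this optimally by giving the routers on each path disjoint hash ranges, which requires every packet to identify its OD-pair. Sekar, Gupta, Reiter and Zhang [2] proposed cSamp-T, which drops the identifier. They approximate the best tagless solution and show experimentally that it often comes close to cSamp.

In this paper, we ask what the identifier is worth and how much of it is needed. We let the ingress write a tag with $K$ possible values. A *static* tag depends only on the OD-pair, as cSamp's does. A *hashed* tag may also depend on the flow's hash, which sampling routers compute anyway. Table 1 shows the answer for total coverage.

| Tag values $K$ | Static tags | Hashed tags |
|---|---|---|
| $1$ (cSamp-T) | $\Theta(\sqrt\ell)$ | $\Theta(\sqrt\ell)$ |
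| $2$ | $\Theta(\log\ell/\log\log\ell)$ | $\Theta(\log\ell/\log\log\ell)$ |
| $\Theta(\log\ell)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\omega(\log\ell)$ and $o(\ell/\log\ell)$ | $e/(e-1)\pm o(1)$ | $1+o(1)$ |
| $\omega(\ell^2)$ | $1+o(1)$ | $1+o(1)$ |

**Table 1: Worst-case ratio of cSamp's total coverage to the best coverage with $K$ read-only tags, on paths of at most $\ell$ routers.**

The first bit gives an exponential improvement. After about $\log\log\ell$ bits, further static bits are worth almost nothing until there are about $\log\ell$ of them. Hashed tags have no such plateau. They come close to cSamp with exponentially fewer bits than it takes to name one position on a path, and they do so without duplicate reports.

The key idea is to put prices on router memory. At any given prices, a flow needs only to be logged once by some nearly cheapest router on its path. The ingress knows the path and the hash, so it can foresee which routers each tag would trigger and choose a good tag from a short menu. Linear programming duality then turns good menus into a scheme that respects every budget.

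The same idea applies to minimum fractional coverage, for which [2] needed extra memory or upgraded routers. Let $\Delta$ be the total traffic divided by the smallest OD-pair's traffic. Without tags the gap for this objective is $\Theta(\Delta)$. For $\ell\le\Delta\le2^{\ell^{1/4}}$, one hashed bit makes it polylogarithmic, and $\log\log\ell+\log\log\Delta\pm O(1)$ bits are necessary and sufficient for 99% of cSamp's value.

## 2. BACKGROUND AND MOTIVATION

### 2.1 cSamp and cSamp-T

OD-pair $i$ carries $T_i>0$ flows on a path $P_i$, and router $j$ can log $L_j\ge0$ flows. Flow hashes are uniform in $[0,1]$, and loads are expectations, as in [1, 2]. A cSamp solution assigns a fraction $d_{ij}\ge0$ of pair $i$ to each $j\in P_i$, subject to

$$C_i=\sum_{j\in P_i}d_{ij}\le1,\qquad \sum_{i:\,j\in P_i}T_id_{ij}\le L_j. \tag{1}$$

The objectives are the total coverage $f_{tot}=\sum_iT_iC_i$ and the minimum fractional coverage $f_{min}=\min_iC_i$. We write $OPT$ and $\theta$ for their optima under (1).

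In cSamp-T, hash ranges are attached to *SamplingSpecs*, by default the 3-tuples (previous hop, router, next hop). A router logs all traffic that matches the SamplingSpec and hashes into its ranges. A pair's coverage is the measure of the union of the ranges on its path.

### 2.2 Motivating question

A cSamp-T router cannot log one pair without paying for every other pair that shares its 3-tuple. No optimization algorithm removes this loss, since it comes from missing information. *How much information must a packet carry to remove it?*

## 3. PROBLEM STATEMENT

### 3.1 Problem Formulation

A *configuration* $\sigma$ gives each pair a tag $\tau(i)\in\{1,\dots,K\}$ and each tag $c$ a set $S_c$ of SamplingSpecs. Pair $i$ is logged by the set $\sigma(i)$ of routers whose SamplingSpec on $P_i$ lies in $S_{\tau(i)}$. A tag with $S_c=\emptyset$ is *null*, and it counts toward $K$.

A *scheme* divides $[0,1]$ into finitely many ranges and uses one configuration on each. Equivalently, it is a probability distribution over configurations. Its coverages are $\hat C_i=\Pr[\sigma(i)\ne\emptyset]$, and it must satisfy
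$$\sum_iT_i\Pr[j\in\sigma(i)]\le L_j\quad\text{for all }j.$$
The scheme is *static* if all its configurations share one $\tau$. With $K=1$ we recover cSamp-T with arbitrarily fine hash ranges. One static tag per pair gives cSamp.

**Measures of loss:** Let $\rho_{tot}(\ell,K)$ be the supremum of $OPT$ divided by the best $f_{tot}$ of a $K$-tag scheme, over instances with $|P_i|\le\ell$. Define $\rho_{stat}(\ell,K)$ likewise for static schemes. Define $\rho_{min}(\ell,\Delta,K)$ likewise for $f_{min}$, over instances that also have $\sum_iT_i\le\Delta\min_iT_i$.

Logarithms are binary unless indicated, and $\ell$ exceeds an absolute constant. Except when we discuss egress information, our schemes ignore the previous and next hop, so $S_c$ is a set of routers. Our lower bounds allow full 3-tuples.

### 3.2 Main Results

**THEOREM 1 (Hashed tags).** *Let $2\le K\le\sqrt\ell$ and $x=(\log\ell)/K$. Then*
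$$\rho_{tot}=1+\Theta\!\left(\frac{x}{\log(2+x)}\right).$$
*If also $\ell\le\Delta\le2^{\ell^{1/4}}$ and $y=(\log\ell\,\log\Delta)/K$, then*
$$\rho_{min}=1+\Theta\!\left(\frac{y}{\log^2(2+y)}\right).$$

In particular, for $\ell^{-1/8}\le\epsilon\le1/2$, a $1-\epsilon$ fraction of $OPT$ takes $\log\log\ell+\log(1/\epsilon)\pm O(1)$ bits. The same fraction of $\theta$ takes $\log\log\Delta$ more.

**THEOREM 2 (Static tags).** *Let $x=(\log\ell)/K$.*

(a) *For $K\ge2$, $\rho_{stat}=\Theta(1+x/\log(2+x))$.*

(b) *If $K=\omega(\log\ell)$ and $K=o(\ell/\log\ell)$, then $\rho_{stat}\to e/(e-1)$ as $\ell\to\infty$.*

(c) *If $K=\omega(\ell^2)$, then $\rho_{stat}\to1$.*

**THEOREM 3 (No tags).** *We have $\rho_{tot}(\ell,1)=\Theta(\sqrt\ell)$ and, for $\Delta\ge2$, $\rho_{min}(\ell,\Delta,1)=\Theta(\Delta)$. If SamplingSpecs also contain the egress and the routes to each egress form a tree, the worst-case gap for $f_{tot}$, over all path lengths, is exactly $e/(e-1)$.*

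§4–§6 prove the upper bounds. The Appendix proves the lower bounds.

## 4. PRICES AND HASHED TAGS

### 4.1 Prices

Give pair $i$ a weight $w_i\ge0$ and router $j$ a price $p_j\ge0$. The *gain* of pair $i$ in a configuration is
$$g_i(\sigma)=w_i\,\mathbf 1[\sigma(i)\ne\emptyset]-\sum_{j\in\sigma(i)}p_j .$$
Fix any family of configurations that includes one that logs nothing. By linear programming duality, the schemes built from this family satisfy
$$\max\ \sum_iT_iw_i\hat C_i=\min_{p\ge0}\Big(\sum_jp_jL_j+\max_\sigma\sum_iT_ig_i(\sigma)\Big). \tag{2}$$
Let $\mu_i=\min_{j\in P_i}p_j$, and write $z^+=\max(z,0)$.

**LEMMA 1.** *Fix weights $w_i$, numbers $v_i$, and a cSamp solution with coverages $C_i$. Suppose that for every $p\ge0$ some random configuration from the family has $\mathbb E\,g_i\ge(v_i-\mu_i)^+$ for all $i$. Then some scheme has $\sum_iT_iw_i\hat C_i\ge\sum_iT_iC_iv_i$.*

*Proof.* By (1), $\sum_jp_jL_j\ge\sum_iT_iC_i\mu_i$. Since $0\le C_i\le1$, we have $\mathbb E\,g_i\ge C_i(v_i-\mu_i)$. Add these bounds in (2). ∎

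**Maximizing $f_{min}$:** Call $w\ge0$ *normalized* if $\sum_iT_iw_i=\sum_iT_i$. This forces $w_i\le\Delta$. By the minimax theorem, $f_{min}\ge\phi$ is achievable if, for every normalized $w$, some scheme has $\sum_iT_iw_i\hat C_i\ge\phi\sum_iT_i$. For this objective we use a cSamp solution scaled down so that every $C_i=\theta$.

### 4.2 Coming Close to cSamp

**LEMMA 2.** *Let $0<\eta\le1$, $W\ge1$, $A=\lceil\log(1+W)/\eta\rceil$ and $K\ge1+A(1+\lfloor\log\ell\rfloor)$. For all prices, and all weights in $[0,W]$, some random configuration has $|\sigma(i)|\le1$ and*
$$\mathbb E\,g_i\ge\big(w_i-6\eta(1+w_i)-\mu_i\big)^+\quad\text{for all }i.$$

*Proof.* Put $\lambda_a=(1+\eta)^a-1$. Since $1+\eta\ge2^\eta$, we have $\lambda_A\ge W$. For $0\le a<A$ and $0\le k\le\lfloor\log\ell\rfloor$, create a tag whose set $S_{a,k}$ contains each router of price at most $\lambda_a$ with probability $2^{-k-1}$. All choices are independent. One further tag is null.

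Level $a$ *succeeds* for pair $i$ if some $S_{a,k}$ meets $P_i$ in exactly one router. Let $\Lambda_i$ be the least $\lambda_a$ of a successful level, or $\infty$ if there is none. If $\Lambda_i\le w_i$, the pair takes such a tag at that level. Otherwise it takes the null tag. Thus $g_i\ge(w_i-\Lambda_i)^+\ge0$, and we may assume $\mu_i<w_i$.

If $\lambda_a\ge\mu_i$, then $P_i$ has $n\ge1$ routers of price at most $\lambda_a$. For $k=\lfloor\log n\rfloor$ and $q=2^{-k-1}$ we have $1/2\le nq<1$. So level $a$ succeeds with probability at least $nq(1-q)^{n-1}\ge1/(2e)>1/6$, independently of the other levels.

Since $\Lambda_i\ge\mu_i$,
$$w_i-\mu_i-\mathbb E(w_i-\Lambda_i)^+=\int_{\mu_i}^{w_i}\Pr[\Lambda_i>t]\,dt .$$
Let $a_0$ be the least index with $\lambda_{a_0}\ge\mu_i$. The intervals $[\lambda_{a-1},\lambda_a)$ with $\max(a_0,1)\le a\le A$ cover $[\mu_i,w_i)$. On the $a$-th interval the integrand is at most $(5/6)^{a-a_0}$. If that interval starts below $w_i$, its length is $\eta(1+\lambda_{a-1})\le\eta(1+w_i)$. The integral is therefore at most $6\eta(1+w_i)$. ∎

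Take $\eta=\epsilon/12$ and $v_i=w_i-6\eta(1+w_i)$ in Lemma 1. Use $w\equiv1$ for $f_{tot}$ and normalized weights for $f_{min}$. In both cases $\sum_iT_iC_iv_i=(1-\epsilon)\sum_iT_iC_i$, which gives the following.

**COROLLARY 1.** *For every instance and $0<\epsilon<1$, a duplicate-free scheme with*
$$K=1+\lceil12\log(1+W)/\epsilon\rceil\,(1+\lfloor\log\ell\rfloor)$$
*tags achieves $f_{tot}\ge(1-\epsilon)OPT$ when $W=1$. One achieves $f_{min}\ge(1-\epsilon)\theta$ when $W=\Delta$.*

This proves the upper bounds of Theorem 1 when $x$, respectively $y$, is below a small constant.

**Computing the schemes:** Fix any subset of the coins in Lemma 2. The probability that a set meets $P_i$ exactly once is then a sum of at most $\ell$ products, so the law of $\Lambda_i$ is computable. The method of conditional expectations therefore finds, for any $p$ and $w$, a configuration that attains the bound in the proof of Lemma 1.

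This configuration separates any proposed dual solution whose value is below the guarantee. (For $f_{min}$, the normalized weights are dual variables too.) As in [3], the ellipsoid method yields polynomially many configurations, and we solve the primal over these. After an arbitrarily small increase in $\epsilon$, Corollary 1 thus holds with running time polynomial in the input size and $1/\epsilon$.

### 4.3 Using Fewer Tags

With few tags, it pays to tolerate some duplicates.

**LEMMA 3.** *Let $b,K\ge2$ be integers and $W\ge1$. Put*
$$Q=(1+\lfloor\log_bW\rfloor)(1+\lfloor\log_b\ell\rfloor),\qquad\alpha=\min\Big\{\frac1{4b^2},\frac{K-1}{3Q}\Big\}.$$
*For all prices and weights, some random configuration has $g_i\ge0$ for all $i$, and $\mathbb E\,g_i\ge\alpha w_i-\mu_i$ whenever $1\le w_i\le W$.*

*Proof.* For $0\le a\le\lfloor\log_bW\rfloor$ and $0\le k\le\lfloor\log_b\ell\rfloor$, let $S_{a,k}$ contain each router of price at most $b^{a-1}/4$ independently with probability $b^{-k}$. Give tags to $\min(K-1,Q)$ of these $Q$ sets, chosen uniformly, and add a null tag. Each pair takes its tag of largest gain.

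Let $1\le w_i\le W$. We may assume $\mu_i<w_i/(4b^2)$, since otherwise $\alpha w_i-\mu_i\le0$. For $a=\lfloor\log_bw_i\rfloor$, the price threshold lies in $(w_i/(4b^2),\,w_i/(4b)]$. So $P_i$ has $n\ge1$ eligible routers.

For $k=\lfloor\log_bn\rfloor$, the expected size of $S_{a,k}\cap P_i$ lies in $[1,b)$. The intersection is nonempty with probability at least $1-1/e$, and its expected price is at most $w_i/4$. Its expected gain thus exceeds $w_i/3$. It receives a tag with probability $\min\{1,(K-1)/Q\}$, so $\mathbb E\,g_i\ge\alpha w_i$. ∎

For normalized $w$, apply Lemmas 1 and 3 to the weights $2w_i$, with $W=2\Delta$. Set $v_i=2\alpha w_i$ if $2w_i\ge1$, and $v_i=0$ otherwise. Pairs with $2w_i<1$ carry at most half of $\sum_iT_iw_i$, so $f_{min}\ge\alpha\theta/2$ is achievable.

Take $b=2+\lfloor y^{1/4}\rfloor$. In the range of Theorem 1 we have $b\le\ell\le\Delta$, so
$$\rho_{min}=O(b^2+Q/K)=O\big(1+y/\log^2(2+y)\big).$$
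This completes the upper bound for $f_{min}$. The remaining upper bound for $f_{tot}$ follows from Theorem 2(a), since $\rho_{tot}\le\rho_{stat}$.

## 5. STATIC TAGS

Suppose that router $j$ logs tag $c$ at *rate* $u_{jc}\in[0,1]$, independently of other routers. Put $X_i=\sum_{j\in P_i}u_{j,\tau(i)}$. Then
$$\hat C_i\ge1-e^{-X_i}\ge(1-1/e)\min(1,X_i). \tag{3}$$
We call $\sum_iT_i\min(1,X_i)$ the *value* of the rates.

### 5.1 A Few Tags

Fix an integer $b\ge2$ and let $Q=2(1+\lceil\log_b\ell\rceil)$. Initially all pairs are active, $u_j=0$, and the residual budgets are $L'_j=L_j$. Repeat the following for $Q$ rounds.

1. Let $t_j$ be the active traffic through $j$. Set $u_j\leftarrow\min\{1,\ \max(bu_j,1/\ell),\ L'_j/t_j\}$, omitting the last term if $t_j=0$. Call $j$ *limited* in this round if $u_j=L'_j/t_j$.
2. Record a *snapshot*. In it, batches kept earlier have their own tags and rates, the active pairs share a fresh tag with rates $u_j$, and all other pairs are null.
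3. The active pairs with $\sum_{j\in P_i}u_j\ge1$ form a *batch* and become inactive. If their traffic is at least $OPT/(2Q)$, *keep* the batch: give it a tag with rates $u_j$ and subtract its load from each $L'_j$. Otherwise discard it.
4. Stop if $K-1$ batches have been kept.

Output the snapshot of largest value $V$.

**Analysis:** Every snapshot is feasible and uses at most $K$ tags. Also, $V$ is at least the total traffic of the kept batches. If the algorithm stops in Step 4, then $V\ge(K-1)OPT/(2Q)$. Suppose that it does not.

An active pair had $X_i<1$ before Step 1, so $X_i\le b+1$ afterwards. Hence the total load of any snapshot is at most $(b+1)V$. A limited router has load exactly $L_j$ in that round's snapshot.

Rates never decrease, because after Step 3 the budget $L'_j$ still pays for the remaining active traffic at rate $u_j$. So a router that is not limited in $Q/2$ of the rounds reaches rate 1, and all its pairs become inactive.

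Let $J$ be the set of routers on pairs that remain active at the end. Each is limited in at least half of the rounds. Averaging over snapshots gives $\sum_{j\in J}L_j\le2(b+1)V$. Any flow logged by cSamp either belongs to a batch or is logged in $J$, so
$$OPT\le V+OPT/2+2(b+1)V .$$
By (3), the two cases give $\rho_{stat}=O(b+Q/K)$. Taking $b=2+\lfloor\sqrt x\rfloor$ proves the upper bound in Theorem 2(a).

### 5.2 Reaching $1-1/e$

We use the entropy regularization of [4]. Delete routers with zero budget, let $\Gamma=(\ln\ell)/\epsilon$, and maximize
$$\sum_{i,j}T_id_{ij}(\Gamma+1-\ln d_{ij})$$
subject to (1). The optimum has all $d_{ij}>0$. It satisfies $\Gamma-\ln d_{ij}=\alpha_i+\beta_j$ for multipliers $\alpha_i,\beta_j\ge0$ that vanish on slack constraints.

Put $\beta'_j=\min(\beta_j,\Gamma)$. Since $d_{ij}\le1$, we have $\alpha_i+\beta'_j\ge\Gamma$ for all $j\in P_i$. Weak duality and complementary slackness give
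$$\Gamma\cdot OPT\le\sum_iT_i\alpha_i+\sum_jL_j\beta'_j=\sum_iT_i\sum_{j\in P_i}d_{ij}(\alpha_i+\beta'_j).$$
If $\alpha_i=0$, the inner sum is at most $\Gamma C_i$. If $\alpha_i>0$, then $C_i=1$, and the inner sum is at most $\Gamma$ plus the entropy of $(d_{ij})_j$, hence at most $\Gamma+\ln\ell$. Therefore $\sum_iT_iC_i\ge OPT/(1+\epsilon)$.

When $\alpha_i>0$, some $d_{ij}$ is at least $1/\ell$, so $\alpha_i\le\Gamma+\ln\ell$. The tags $\tau(i)=\lceil\alpha_i/\epsilon\rceil$ thus take $O(\epsilon^{-2}\log\ell)$ values. The rates $u_{jc}=\min\{1,e^{\Gamma-\beta_j-c\epsilon}\}$ satisfy $e^{-\epsilon}d_{ij}\le u_{j,\tau(i)}\le d_{ij}$, so they are feasible. By (3), the coverage is $(1-1/e-O(\epsilon))OPT$. This proves the upper bound in Theorem 2(b).

### 5.3 Passing $1-1/e$

Take an optimal vertex of (1) for $f_{tot}$, and view its support as a bipartite graph on pairs and routers. This graph is a forest, and each tree has at most one node with a slack constraint. Otherwise the flows $T_id_{ij}$ could be perturbed in both directions along a cycle, or along a path between two slack nodes. Root each tree at its slack node if it has one, and arbitrarily if not. Every non-root pair $i$ then has $C_i=1$ and a parent router $h(i)$.

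Let $n=\lceil\ell/\epsilon\rceil$. Choose labels $r_j$ for routers and $s_i$ for pairs independently and uniformly from $\{1,\dots,n\}$. A non-root pair gets the tag $(r_{h(i)},s_i,k_i)$, where $k_i=\lfloor d_{i,h(i)}/\epsilon\rfloor$. A root pair gets $(0,s_i,0)$, with $k_i=0$. Pairs outside the support are null. Router $j$ follows two rules.

- On a tag $(r_j,\cdot,k)$, it logs the range $[0,k\epsilon)$.
- If its parent is pair $i$, then on a tag $(\cdot,s_i,\cdot)$ it logs a range of length $d_{ij}$. The children of $i$ use disjoint ranges inside $[k_i\epsilon,1]$.

Pair $i$ *clashes* if its tag triggers the first rule at a router of $P_i$ other than $h(i)$, or the second rule at a router of $P_i$ that is not its child. This has probability at most $2\ell/n\le2\epsilon$. Give clashing pairs the null tag.

Every other pair puts load at most $T_id_{ij}$ on router $j$ and has coverage at least $(1-\epsilon)C_i$. So some choice of labels achieves $(1-3\epsilon)OPT$ with $O(\ell^2/\epsilon^3)$ tags. This proves Theorem 2(c).

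## 6. NO TAGS

**Local information only:** Let $t_j$ be the traffic through $j$, and use rates $u_j=\min(1,L_j/t_j)$. Let $V$ be their value, and call $j$ *fast* if $u_j\ge1/\sqrt\ell$.

Pairs that meet a fast router have total traffic at most $\sqrt\ell\,V$. Every other router spends its entire budget. These slower routers contribute at most $\min(X_i,\sqrt\ell)\le\sqrt\ell\min(1,X_i)$ to each $X_i$, so their budgets total at most $\sqrt\ell\,V$. Hence $OPT\le2\sqrt\ell\,V$.

For $f_{min}$, any cSamp solution has $u_j\ge d_{ij}/\Delta$, so $X_i\ge\theta/\Delta$. With (3), this proves the first two upper bounds of Theorem 3.

**Adding the egress:** Fix prices and let $w\equiv1$. Draw $\lambda\in[0,1-1/e]$ with density $1/(1-\lambda)$. In the tree of each egress, select the routers of price at most $\lambda$ that have no such router downstream.

If $\mu_i\le\lambda$, pair $i$ is logged exactly once and gains at least $1-\lambda$. Otherwise it gains 0. So $\mathbb E\,g_i\ge(1-1/e-\mu_i)^+$, and Lemma 1 gives $f_{tot}\ge(1-1/e)OPT$.

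## 7. DISCUSSION

**Scope of the lower bounds:** They concern tags that stay fixed along the path. They do not cover routers that rewrite headers or read the TTL. The instances for $K=1$, and for $f_{tot}$ with large $x$, are trees. The others use routes that need not be shortest paths, and the instance for Theorem 2(b) has exponentially many pairs in $\ell$. Whether the plateau occurs under unique shortest paths is open.

**Deployment:** Short tags save header space, but the ingress must still resolve the OD-pair. We have not optimized constants or run experiments. As a guide, Corollary 1 guarantees 90% of $OPT$ with 601 tags, or 10 bits, on any network whose paths have fewer than 32 routers.

**Remaining gaps:** For static tags, the plateau ends somewhere between $\ell/\log\ell$ and $\ell^2$ values. We have not determined the static tradeoff for $f_{min}$.

## 8. OTHER RELATED WORK

**Coordinated monitoring:** The guarantees in [2] compare an algorithm with the best tagless solution. To our knowledge, no worst-case comparison with cSamp, or tradeoff in the tag length, was known. Later systems coordinate through fields that change in transit, such as a mark on recorded flows [5] or a hop number derived from the TTL [6].

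**Isolation:** Sampling at geometrically spaced rates comes from radio broadcast [7] and unique coverage [8]. Logarithmic lower bounds for isolating one element appear in [9, 10], and the case $b=1$ of Lemma 4 below is a bound of that kind. Our bounds must also account for a budget at every router, the price of the isolated router, and duplicates.

**Short descriptions of allocations:** Proportional weights [4], coordination complexity [11] and advice complexity [12] study how concisely a good allocation can be specified. There, one party picks the server for each request. Here the routers decide separately and can collide, and these collisions cause the plateau.

**Borrowed techniques:** The growing rates of §5.1 resemble distributed vertex cover algorithms [13]. The forest in §5.3 is standard [14], and the density in §6 is familiar from first-price auctions [15]. Appendix A.1 uses the triangular instance of [16]. Appendix A.3 removes a few biased coordinates, in the spirit of presampling [17].

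## 9. CONCLUSIONS

We determined the worst-case cost of shortening cSamp's OD-pair identifier to a read-only tag. For total coverage, one bit replaces a square-root loss by a sublogarithmic one. Coming arbitrarily close to cSamp takes $\Theta(\log\ell)$ static bits, but only about $\log\log\ell$ bits if the ingress consults the flow's hash before writing them.

## APPENDIX

## A. LOWER BOUNDS

We describe each instance by its *main* routers and then pad it. Each main router gets a private predecessor and successor, and each pair gets a private ingress and egress. These added routers have zero budget, so they log nothing. We include exactly the links that the paths need.

A path through $q$ main routers now has $3q+2$ routers. All paths through a main router share one 3-tuple, so we may treat each $S_c$ as a set of main routers.

### A.1 No Tags

**Total coverage:** Place $n=\lfloor(\ell-2)/3\rfloor$ routers of budget 1 in a line. Each has a private pair of traffic 1, and one pair of traffic $\sqrt n$ crosses them all. Then $OPT=n$. Without tags, each router logs at most a $1/(1+\sqrt n)$ fraction of the hash space, so $f_{tot}\le2\sqrt n$.

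**Minimum coverage:** Take routers $j,j'$ with budgets $1$ and $\Delta-1$. One pair of traffic 1 crosses only $j$, and one of traffic $\Delta-1$ crosses both. Then $\theta=1$, but without tags the first pair has coverage at most $1/\Delta$.

**Known egress:** Take $n$ routers of budget 1. For $1\le i\le n$, pair $i$ has traffic 1 and crosses routers $i,\dots,n$. Here all pairs share one egress, and $OPT=n$. Router $j$ logs at most a $1/j$ fraction of the hash space, so
$$f_{tot}\le\sum_{i=1}^n\min\Big(1,\sum_{j=i}^n\frac1j\Big)=(1-1/e+o(1))\,n .$$
This completes Theorem 3. ∎

### A.2 Hashed Tags

**Construction:** Fix positive integers $m,s,b$, and let $R=2b+2$ and $n=R^{s-1}$. There are rows $0,\dots,m-1$, each with routers $1,\dots,2n$.

There is a pair $(a,k,z)$ for each row $a$, scale $0\le k<s$ and start $1\le z\le n$. It crosses the *window* $z,\dots,z+R^k-1$ of row $a$, followed by all routers of all higher rows. Its traffic $T^{(a)}$ depends only on $a$.

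The first $n$ routers of row $a$ have budget $sT^{(a)}$, and the others have budget 0. cSamp covers everything by logging each pair at its start. There are $M=msn$ pairs, and padded paths have at most $6mn$ routers.

Call a pair *matched* in a configuration if it is logged by between 1 and $b$ routers, all in its own row.

**LEMMA 4.** *In any configuration, the fraction of matched pairs is at most $\kappa=2K/(ms)$.*

*Proof.* We show that each tag $c$ matches at most $2n$ pairs. It can match only pairs of the highest row that meets $S_c$. Let $z_1<\dots<z_q$ be the elements of $S_c$ in that row, and set $z_r=2n$ for $r>q$.

Call $(k,z)$ *good* if its window contains between 1 and $b$ of these elements. For each $z$, the good scales form an interval. Set aside the largest one for each $z$, which accounts for at most $n$ pairs.

For any remaining good $(k,z)$, the pair $(k+1,z)$ is also good. If $z_r$ is the first element in the window, then
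$$z_r<z+R^k\qquad\text{and}\qquad z+R^{k+1}\le z_{r+b}.$$
Thus $(R-1)R^k<z_{r+b}-z_r$. For given $r$ and $k$ there are at most $R^k$ starts. Summing the geometric series over $k$, element $z_r$ accounts for at most $(z_{r+b}-z_r)R/(R-1)^2$ pairs. Since $\sum_r(z_{r+b}-z_r)\le2nb=n(R-2)$, these total less than $n$. ∎

We now evaluate (2) for three choices of traffic, weights and prices. Every router of row $a$ has the same price $p_a$.

**(i)** Let $m=1$, with unit traffic and weights, and $p_0=1/b$. Then $\sum_jp_jL_j=M/b$. A matched pair gains at most 1, and any other pair gains at most 0. Hence
$$f_{tot}/OPT\le1/b+\kappa .$$

**(ii)** Let $b=1$, with unit traffic and weights, and $p_a=(m+a)/(2m)$. A matched pair of row $a$ gains $1-p_a$. Any other pair is not logged, is logged at least twice, or is logged in a higher row. In each case it gains at most $1-p_a-1/(2m)$. The term $\sum_jp_jL_j$ contributes $p_a$ for each pair of row $a$, so
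$$f_{tot}/OPT\le1-(1-\kappa)/(2m).$$

**(iii)** Let $1<r\le b+1$, $T^{(a)}=r^{-a}$, $p_a=r^a$, and $w_i=r^{a+1}$ for pairs of row $a$. Then $\sum_jp_jL_j=M$ and $\sum_iT_iw_i=rM$. A matched pair has $T_ig_i\le r-1$. Any other logged pair pays at least $r^{a+1}$, so its gain is at most 0. Hence
$$f_{min}\le\frac{1+(r-1)\kappa}{r},\qquad\text{while }\theta=1.$$
The total traffic is at most $Mr^m$ times the smallest.

**Choosing parameters:** Given $b$, take the largest $s$ with $n\le\ell^{1/8}$. Then $(\log\ell)/(8\log R)<s\le\log\ell$. Every choice below has $m\le\sqrt\ell$, so paths have at most $\ell$ routers and $M\le\ell^{3/4}$. The choices for (iii) also have $r^m\le\Delta^{1/4}$, so $Mr^m\le\Delta$. Let $c_0$ be a large absolute constant.

- *Total coverage, $x\ge c_0$.* Use (i) with $b=\lceil x\rceil$. Then $\kappa\le16(\log R)/x$, so $\rho_{tot}=\Omega(x/\log x)$.
- *Total coverage, $x<c_0$.* Use (ii) with $m=\lceil64/x\rceil$. Then $\kappa\le1/2$, so $\rho_{tot}\ge1+1/(4m)=1+\Omega(x)$.
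- *Minimum coverage, $y\ge c_0$.* Use (iii) with $r=b=\lceil y\rceil$ and $m=\lfloor(\log\Delta)/(4\log r)\rfloor$. Since $y\le\log^2\Delta$, we have $m\ge(\log\Delta)/(8\log r)$. Thus $\kappa=O((\log^2y)/y)$ and $f_{min}\le1/r+\kappa$, so $\rho_{min}=\Omega(y/\log^2y)$.
- *Minimum coverage, $y<c_0$.* Use (iii) with $b=1$, $m=\lceil64/x\rceil$ and $r=\min\{2,\Delta^{1/(4m)}\}$. Then $\kappa\le1/2$, so $f_{min}\le1-(r-1)/4$. Also $r-1\ge\min\{1,(\ln\Delta)/(4m)\}=\Omega(y)$.

This completes Theorem 1. The first case, together with $\rho_{stat}\ge1$, also completes Theorem 2(a). ∎

### A.3 The Plateau for Static Tags

Fix $0<\epsilon<1/2$, and take $n=\lfloor(\ell-2)/3\rfloor$ routers of budget $1/n$. Let $\nu$ be the law of a random set $P$ that contains each router independently with probability $\epsilon$. For every set $P$, create a pair with main routers $P$ and traffic $\nu(P)$. Splitting each pair evenly among its routers shows that $OPT\ge1-(1-\epsilon)^n$.

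Consider a static scheme with $K=o(\ell/\log\ell)$. Let $\pi_c$ be the traffic with tag $c$, and let $\nu_c$ be $\nu$ conditioned on that tag. Tags with $\pi_c<\epsilon/K$ carry at most $\epsilon$ in total. Every other tag, which we call *common*, has relative entropy
$$D(\nu_c\|\nu)=\ln(1/\pi_c)\le\ln(K/\epsilon).$$

**Removing biased routers:** Put $k=\lceil3/\epsilon\rceil$. A set $S$ of at most $k$ routers is *biased* for $c$ if the laws of $P\cap S$ under $\nu_c$ and $\nu$ differ by more than $\epsilon^2$ in total variation. By Pinsker's inequality, the relative entropy of these two laws then exceeds $2\epsilon^4$.

Because $\nu$ is a product measure, the relative entropies on disjoint sets sum to at most $D(\nu_c\|\nu)$. A maximal disjoint family of biased sets therefore has at most $\ln(K/\epsilon)/(2\epsilon^4)$ members. Let $Z$ be the union of such families over all common tags. Then
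$$|Z|\le\frac{Kk\ln(K/\epsilon)}{2\epsilon^4}=o(n).$$
Delete $Z$ from every $S_c$ in every configuration. This loses at most $|Z|/n=o(1)$ coverage. By maximality, no remaining $S_c$ of a common tag contains a set that is biased for $c$.

**Bounding the gain:** Use unit weights and the uniform price $p=1/(e(1-\epsilon)^2)$. Fix a configuration and a common tag $c$, and write $S=S_c$ and $z=-|S|\ln(1-\epsilon)$.

Each router of $S$ lies in $P$ with $\nu_c$-probability at least $\epsilon(1-\epsilon)$. So the average price paid by pairs with tag $c$ is at least
$$\frac{|S|\epsilon}{e(1-\epsilon)}\ge\frac ze .$$
If $|S|>k$, this price exceeds 1 and the average gain is negative. If $|S|\le k$, then $S$ is not biased, so the average gain is at most
$$1-e^{-z}+\epsilon^2-z/e\le1-2/e+\epsilon^2 .$$
Applying (2) to these configurations gives
$$f_{tot}\le p+(1-2/e+\epsilon^2)+\epsilon+o(1)=1-1/e+O(\epsilon)+o(1).$$
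Letting $\ell\to\infty$ and then $\epsilon\to0$ completes Theorem 2(b). ∎
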